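# A Necessary and Sufficient Condition for Distributed Multiagent Reinforcement Learning in Finite Ergodic Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines when agents with private rewards can learn to maximize their globally averaged return. The agents share only a clock. Each sees a local observation of an unknown finite environment that is ergodic under uniformly random play. Communication links, if any exist, are part of this environment. We call a proper subset of agents *silent* if the other agents cannot change the joint law of its observations. If a silent set exists, every algorithm has linear regret for some rewards. If none exists, two algorithms succeed without identifiers and without knowing the number of agents. For smooth positive policies, the first approaches the stationary points of the exact team objective at the rate $\tilde O(T^{-1/2})$. The second has polylogarithmic regret against any finite product class of unichain policies. The constants depend on the environment and can be very large. We also quantify the cost of passing information through an environment of strength $\gamma$ and depth $h$. Agents that have identifiers and know the relevant parameters can broadcast one bit in $\tilde O(\gamma^{-2h})$ steps, and this exponent is worst-case optimal for every $h$.**

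***Index Terms*—Directed graph, distributed policy gradient, implicit communication, multiagent reinforcement learning (MARL), partial observation.**

## I. Introduction

In cooperative multiagent reinforcement learning (MARL) with private rewards, each agent must take account of rewards that it never sees. The usual solution is a communication network, and much of the theory seeks to weaken what is required of that network.

Zhang *et al.* [2] analyzed distributed actor–critic (AC) algorithms whose weights are row stochastic and, in expectation, column stochastic. Lin *et al.* [3] used push-sum to allow directed links. Dai *et al.* [1] asked how general the graphs and weights can be. They treated fixed directed graphs with row stochastic weights and changing directed graphs with column stochastic weights. For optimization, Liang *et al.* [4] have since handled changing row stochastic weights. The algorithms in [1]–[3] also need the state and the joint action to be public. Chen *et al.* [5] avoid sharing actions and obtain $\tilde O(\varepsilon^{-2})$ sample complexity, and Figura *et al.* [6] work with local states. All these results presuppose a connected network of links that the agents know how to use.

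Agents can also signal through their actions. This idea is classical in decentralized control [7] and is used in multiplayer bandits [8], [9], where the collision mechanism is known in advance. The closest predecessor of this article is Marden *et al.* [10]. For repeated games with deterministic payoffs that satisfy an interdependence condition, they give a message-free rule whose stochastically stable states maximize the sum of the payoffs. Menon and Baras [11] combine such interactions with explicit links. These are sufficient conditions for games without a state.

We give an exact condition for finite ergodic environments with hidden states and local observations. The contributions are the following.

1. Sublinear regret is achievable for all rewards, initial distributions, and finite product classes of unichain policies if and only if there is no silent set. When it is achievable, one algorithm attains polylogarithmic regret with no knowledge of the environment or of the other agents (Theorems 3 and 4).
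2. Under the same condition, a policy gradient algorithm for smooth positive policies approaches the stationary set of the team objective almost surely. It needs $\tilde O(\varepsilon^{-2})$ steps to bring the mean squared projected gradient below $\varepsilon$ (Theorem 2). This is the exponent of [5], obtained without a given network or a public state.
3. An agent's influence may be visible only in correlations between the observations of other agents. If $h$ levels of pooling are needed to expose influences of size $\gamma$, then agents with identifiers and known parameters can broadcast a bit in $\tilde O(\gamma^{-2h})$ steps (Theorem 1). For each $h$, there are environments in which every learning algorithm needs $\Omega(\gamma^{-2h})$ steps (Theorem 5).

The first two results settle what is possible and at which asymptotic rate. They do not provide practical constants. Corollary 1 gives a polynomial broadcast cost when influences are directly visible.

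Section II fixes terminology, and Section III states the problem. The algorithms appear in Section IV and are analyzed in Section V. Section VI applies the condition to examples, and Section VII concludes.

We write $\mathrm{TV}$ for total variation distance, $D(\cdot\|\cdot)$ for relative entropy, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of logarithms. The positive constants $c$ and $C$ may change from line to line and never depend on time.

## II. Preliminaries

### A. Preliminaries on Graph Theory

The set of agents is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. An edge $(i,j)$ points from $i$ to $j$, and every agent has a path of length zero to itself. A *sink component* is a strongly connected component that no edge leaves.

### B. Preliminaries on Markov Chains

A finite Markov chain is *unichain* if it has one recurrent class. With bounded rewards, such a chain has an average reward $J$ that does not depend on the initial state. Its Poisson equation gives

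$$\Big|\mathbb E\sum_{t<n}r_{t+1}-nJ\Big|\le C\tag{1}$$

for every $n$ and every initial state. If the recurrent class is aperiodic, some power of the transition matrix has a positive column, and the chain mixes geometrically.

## III. Problem Setup

An *environment* consists of a finite state space $\mathcal S$, finite action sets $\mathcal A^i$ with $|\mathcal A^i|\ge2$, a kernel $P(s'|s,a)$, and observation maps $y^i:\mathcal S\to\mathcal Y^i$ into finite sets.

At time $t$, agent $i$ sees $y^i_t=y^i(s_t)$, chooses $a^i_t$, and receives $r^i_{t+1}\in[0,1]$. Given the past, the law of the next state and the rewards depends only on $(s_t,a_t)$. Each agent knows the time and has independent private randomness. It observes nothing else. The team reward is $\bar r_t=N^{-1}\sum_ir^i_t$.

*Remark 1:* Noisy observations are covered by enlarging the state. A message from a finite alphabet is a component of the sender's action, and its reception is a component of the receiver's observation. The model thus includes fixed, independently random, and state-dependent directed graphs, with lossy or noisy links. It does not include adversarial graph sequences.

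*Assumption 1:* When all agents choose actions uniformly and independently, the state chain is unichain and aperiodic.

Let $d$ be the stationary law of this chain. Fix an integer $\tau$ such that, for every $k$ and every initial state, the law after $k\tau$ steps is within $2^{-k}$ of $d$ in total variation.

A *plan of horizon $L$* for agent $i$ assigns an action to every history $(y^i_0,\dots,y^i_t)$ with $t<L$. Plans play the role of Shannon's strategies for channels with side information [13]. The agent's *record* is $(y^i_0,\dots,y^i_L)$.

For a joint plan $\sigma$ and a set $B\subseteq\mathcal N$, let $\nu_B(\sigma)$ be the joint law of the records of $B$ when $s_0\sim d$. The *influence* of $i$ on $B$ is

$$\operatorname{Inf}_L(i,B)=\max_{\sigma,\sigma'}\mathrm{TV}\big(\nu_B(\sigma),\nu_B(\sigma')\big),\tag{2}$$

where $\sigma$ and $\sigma'$ differ only in the plan of agent $i$. It is nondecreasing in $L$ and in $B$. A nonempty proper subset $B$ is *silent* if $\operatorname{Inf}_L(i,B)=0$ for all $L$ and all $i\notin B$.

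*Assumption 2:* The environment has no silent set.

We consider two learning problems. In both, a stationary local policy maps the current observation to a distribution over actions, and $J$ denotes the long-run average of $\bar r_t$.

*Assumption 3:* Agent $i$ has a policy $\pi^i_{\theta^i}(a^i|y^i)$ that is positive and twice continuously differentiable in $\theta^i$ on a neighborhood of a compact convex set $\Theta^i$.

Let $\Gamma^i$ and $\Gamma$ be the projections onto $\Theta^i$ and $\Theta=\prod_i\Theta^i$. The first problem is to drive the projected gradient

$$G(\theta)=\Gamma\big(\theta+\nabla J(\theta)\big)-\theta$$

to zero.

*Assumption 4:* Agent $i$ has a finite set $\Pi^i$ of stationary local policies, and every joint policy in $\Pi=\prod_i\Pi^i$ induces a unichain state process.

The second problem is to minimize the regret

$$\operatorname{Reg}(T)=T\max_{\pi\in\Pi}J(\pi)-\mathbb E\sum_{t<T}\bar r_{t+1}.$$

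Every step counts toward $T$, including the steps spent on signaling.

## IV. Distributed Learning Algorithms

To run the procedures of this section, an agent needs only its own actions, observations, rewards, and policies. All durations are deterministic, so an error never desynchronizes the agents.

### A. Polling Through the Environment

A *probe with rest $q$* consists of $q$ steps of uniform play followed by one execution of a plan. A *batch* is a sequence of probes that use the same joint plan.

**Procedure $\mathrm{POLL}_m$.** Agent $i$ starts with a flag $f^i\in\{0,1\}$. For each $L=1,\dots,m$, it performs the following trial $m^2$ times.

1. Draw a plan of horizon $L$ uniformly at random, and run $m^4$ probes with rest $m$.
2. If $f^i=1$, draw a new plan independently. Otherwise keep the plan. Run $m^4$ further probes with rest $m$.
3. Raise an alarm if the relative frequency of some record differs between the two batches by more than $1/m$.

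The agent outputs $1$ if $f^i=1$ or it has raised an alarm, and $0$ otherwise. The procedure lasts at most $4m^8$ steps, and its purpose is to compute $\max_if^i$.

**Procedure $\mathrm{VOTE}_m$.** Agent $i$ starts with a bit $b^i$ and forms a string of $m^2$ fair random bits followed by $b^i$. All agents are initially active. For each position in the string, they run $\mathrm{POLL}_m$, and an agent sets its flag if it is active and has a $1$ in that position. An agent with a $0$ in that position becomes inactive if its poll outputs $1$. The output of the vote is the output of the last poll.

This is the standard binary countdown election. It lasts at most $8m^{10}$ steps, and its purpose is to announce the bit of a uniformly random agent.

### B. Distributed Policy Gradient Algorithm

For $k\ge1$, set

$$m_k=\lceil\log(k+2)\rceil,\qquad n_k=m_k^{11},\qquad M_k=k\,m_k^{13},\qquad\beta_k=1/m_k.$$

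**Algorithm 1.** Agent $i$ starts from $\theta^i_1\in\Theta^i$ and $\mu^i_1\in[0,1]$. Iteration $k$ consists of episodes $l=1,\dots,M_k$, each with three steps.

1. Follow $\pi^i_{\theta^i_k}$ for $2n_k$ steps. Let $z^i_l$ be the sum of $\nabla_{\theta^i}\log\pi^i_{\theta^i_k}(a^i_t|y^i_t)$ over these steps.
2. Draw a bit whose mean is the agent's average reward over the last $n_k$ of these steps.
3. Run $\mathrm{VOTE}_{m_k}$ with this bit, and call the output $v^i_l$.

The agent then updates

$$\mu^i_{k+1}=\frac1{M_k}\sum_lv^i_l,\qquad
\theta^i_{k+1}=\Gamma^i\Big(\theta^i_k+\frac{\beta_k}{M_k}\sum_l(v^i_l-\mu^i_k)z^i_l\Big).\tag{3}$$

*Remark 2:* The actor is the distributed likelihood-ratio method of [14], which assumes a common reward. The votes supply that reward. The scalar critic $\mu^i_k$ estimates $J$ and serves only as a baseline, so there is no value function approximation error.

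### C. Distributed Policy Selection Algorithm

**Algorithm 2.** In phase $m=1,2,\dots$, agent $i$ proceeds as follows.

1. Draw $m^2$ candidates independently and uniformly from $\Pi^i$.
2. For each candidate in turn, repeat the following $m^2$ times: follow the candidate for $m$ steps, draw a bit whose mean is the agent's average reward over these steps, and run $\mathrm{VOTE}_m$. The candidate's score is the mean of the outputs.
3. Follow the first candidate with the highest score for $2^m$ steps.

The powers of $m$ in this section are chosen to keep the proofs short and are not optimized.

## V. Theoretical Results

### A. From Influence on Sets to Broadcast

Assumption 2 concerns the joint observations of a set, which no single agent sees. A poll, however, relies on each agent's own record. We close this gap by letting agents pool their records in stages.

Fix $L$ and $\gamma\in(0,1]$, and put $U_0(j)=\{j\}$. For $k\ge1$, let $\mathcal G_k$ be the directed graph that contains $(i,j)$ whenever

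$$\operatorname{Inf}_L\big(i,U_{k-1}(j)\big)\ge\gamma.$$

Let $U_k(j)$ be the set of agents with a path to $j$ in $\mathcal G_k$. By monotonicity of influence and concatenation of paths,

$$U_{k-1}(j)\subseteq U_k(j),\qquad p\in U_k(j)\ \Rightarrow\ U_k(p)\subseteq U_k(j).\tag{4}$$

The environment is *$(L,\gamma,h)$-connected* if $U_h(j)=\mathcal N$ for every $j$. We call $\gamma$ the strength and $h$ the depth.

*Lemma 1:* Under Assumptions 1 and 2, the environment is $(L,\gamma,\lceil N/2\rceil)$-connected for some $L$ and some $\gamma>0$.

*Proof:* There are finitely many subsets of agents. Hence we can choose $L$ and $\gamma$ such that every nonempty proper subset $B$ has an outsider $i$ with $\operatorname{Inf}_L(i,B)\ge\gamma$. It suffices to prove, for $k\ge1$, that

$$U_k(j)\ne\mathcal N\ \Rightarrow\ |U_k(j)|\ge2k.$$

For $k=1$, the set contains $j$ and another agent that influences $\{j\}$.

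Let $k\ge2$ and $B=U_k(j)\ne\mathcal N$. For $p\in B$, some agent outside $U_{k-1}(p)$ has influence at least $\gamma$ on that set, and this agent lies in $B$ by (4). Thus $U_{k-1}(p)\subsetneq B$. If one of these sets omits two elements of $B$, the induction hypothesis gives $|B|\ge2k$.

Otherwise each omits exactly one element, and $|B|\ge3$ by induction. Let $U_{k-1}(j)$ omit $x$, and let $U_{k-1}(x)$ omit $x'\ne x$. Any $p\in B\setminus\{x,x'\}$ lies in both sets. By (4), $U_{k-1}(p)$ then omits both $x$ and $x'$, a contradiction. ∎

The next protocol forwards raw observations as well as decoded bits, in the spirit of relay coding [16]. Pilot batches replace knowledge of the kernel.

*Theorem 1:* Let Assumption 1 hold, and let the environment be $(L,\gamma,h)$-connected. Suppose that each agent knows its index, $N$, all action and observation sets, and $(L,\gamma,h,\tau)$. For $\delta\in(0,1)$ and any initial state, any designated agent can send a bit to all agents, with error probability at most $\delta$, in a fixed number of steps not exceeding

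$$C\,\tau\,\gamma^{-2h}\log^{h+1}(2/\gamma)\,\log(2/\delta).\tag{5}$$

Here $C$ depends only on $N$, $L$, $h$, and the sizes of the action and observation sets.

*Proof:* Every batch below has $n$ probes with rest $q=\tau\lceil\log_2(16/\gamma)\rceil$. We define procedures $\mathrm{HOP}_k(i,b)$ and $\mathrm{RELAY}_k(i,b)$. In each, the sender $i$ outputs its bit $b$, and every other agent outputs $0$, $1$, or an erasure. The procedure $\mathrm{RELAY}_0$ takes no time, and all receivers output erasures.

The procedure $\mathrm{HOP}_k(i,b)$ has three steps.

1. For each pair $(\sigma^0,\sigma^1)$ of joint plans that differ only in the plan of $i$, run three batches, using $\sigma^0$, $\sigma^1$, and $\sigma^b$. Only $i$ needs to know $b$.
2. Each agent sends every bit of its records from step 1 by $\mathrm{RELAY}_{k-1}$.
3. Receiver $j$ forms the set $B$ of agents whose records it obtained without erasure. For each pair, it computes the empirical laws $\hat\nu^0,\hat\nu^1,\hat\nu^*$ of the records of $B$ in the three batches. It takes the first pair with $\mathrm{TV}(\hat\nu^0,\hat\nu^1)>\gamma/2$ and outputs the index of the law nearer to $\hat\nu^*$. If there is no such pair, it outputs an erasure.

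In $\mathrm{RELAY}_k(i,b)$, agent $i$ initially holds $b$, and the others hold erasures. There are $N-1$ rounds. In each round, every agent uses $\mathrm{HOP}_k$ twice, to send the indicators of "I hold $0$" and "I hold $1$." An agent that holds an erasure and decodes an indicator as $1$ adopts the corresponding value. Each agent finally outputs what it holds.

Call a batch with plan $\sigma$ *accurate* if the empirical law of the records of $\mathcal N$ is within $\gamma/8$ of $\nu_{\mathcal N}(\sigma)$ in total variation. The same bound then holds for every subset of agents. Suppose that all batches are accurate. We claim that $\mathrm{RELAY}_k(i,b)$ never produces a wrong bit, and that $j$ outputs $b$ whenever $i\in U_k(j)$.

This is clear for $k=0$. Assume it for $k-1$. In step 3, the records used by $j$ are then correct, and $B\supseteq U_{k-1}(j)$. For the selected pair,

$$\mathrm{TV}(\hat\nu^*,\hat\nu^b)\le\gamma/4<\mathrm{TV}(\hat\nu^*,\hat\nu^{1-b}),$$

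so any decoded bit is correct. If $(i,j)$ is an edge of $\mathcal G_k$, some pair satisfies $\mathrm{TV}(\hat\nu^0,\hat\nu^1)\ge3\gamma/4$, so $j$ does decode. The bit therefore advances along every edge of $\mathcal G_k$ in each round, which proves the claim.

The plan of a batch is determined when the batch starts. Given the past, the law of each probe is within $\gamma/16$ of $\nu_{\mathcal N}(\sigma)$. Apply Lemma 5 of Appendix A to every set of joint records. A batch is then inaccurate with probability at most $Ce^{-n\gamma^2/128}$.

The number $Q_k$ of batches in $\mathrm{RELAY}_k$ satisfies $Q_0=0$ and $Q_k\le C(1+nQ_{k-1})$. Hence $Q_h\le Cn^{h-1}$. Choose $n=\lceil C'\gamma^{-2}\log(2/\gamma)\rceil$ with $C'$ sufficiently large. Then $\mathrm{RELAY}_h$ succeeds at all agents with probability at least $3/4$, whatever the past. It takes $Q_hn(q+L)$ steps.

Finally, repeat it $\lceil8\log(2/\delta)\rceil$ times and take majorities. Lemma 5 bounds the error probability by $\delta$, and (5) follows. ∎

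The constant in (5) reflects the enumeration of all plans. That enumeration is unnecessary when influences are directly visible.

*Corollary 1:* Let Assumption 1 hold. Draw an edge $(i,j)$ if two actions of $i$ give horizon-one records of $j$ whose laws differ by at least $\gamma$ in total variation, when $s_0\sim d$ and the other agents play uniformly. Suppose that this graph is strongly connected. Put $\bar a=\max_i|\mathcal A^i|$ and $\bar y=\max_i|\mathcal Y^i|$. With the knowledge assumed in Theorem 1, a bit can be broadcast with error probability at most $\delta$ in

$$O\Big(N^2\bar a^2\,\tau\gamma^{-2}\big(\bar y^2+\log(N\bar a)\big)\log(2/\gamma)\log(2/\delta)\Big)$$

steps, where the implied constant is absolute.

*Proof:* Run $\mathrm{RELAY}_1$ using only pairs of actions of the sender, with the others playing uniformly. There are at most $6N^2\bar a^2$ batches. Each receiver uses only its own record, so accuracy requires a union bound over at most $N2^{\bar y^2}$ events per batch. Thus $n=O(\gamma^{-2}(\bar y^2+\log(N\bar a)))$ suffices in the preceding proof. ∎

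### B. Convergence of Algorithm 1

Algorithms 1 and 2 do not contain the relay protocol. They use only the following consequence of its existence.

*Lemma 2:* Under Assumptions 1 and 2, there is an $L_0$ such that $\operatorname{Inf}_{L_0}(i,\{j\})\ge1/2$ for all $i\ne j$.

*Proof:* By Lemma 1, Theorem 1 applies with sender $i$, $\delta=1/4$, and $s_0\sim d$. The probability that $j$ outputs $1$ changes by at least $1/2$ when $b$ changes. This remains true for some fixed value of all the agents' internal random numbers. With these numbers fixed, the two values of $b$ define joint plans that differ only at $i$, and the output of $j$ is a function of its record. Take $L_0$ to be the largest duration over all senders. ∎

*Lemma 3:* Let Assumptions 1 and 2 hold. There are $c>0$ and $m_0$ such that the following statements hold for $m\ge m_0$, conditionally on any past and any inputs.

1. With probability at least $1-e^{-cm^2}$, every agent outputs $\max_if^i$ in $\mathrm{POLL}_m$.
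2. There is a uniformly distributed agent $\iota$, independent of the past and the inputs, such that every agent outputs $b^\iota$ in $\mathrm{VOTE}_m$ with probability at least $1-e^{-cm^2}$.

*Proof:* For large $m$, the state after a rest is within $1/(4m)$ of $d$. By Lemma 5, the frequency of a given record of $j$ in a batch is within $1/(2m)$ of its probability under $\nu_{\{j\}}(\sigma)$, except with probability $2e^{-m^2/8}$. There are $2m^3$ batches, $N$ agents, and at most $e^{Cm}$ records. All frequencies are therefore this accurate, except with probability $e^{-cm^2}$.

If no flag is set, the two batches of each trial have the same plan. Accurate frequencies then cause no alarm.

Suppose that $f^i=1$, and fix $j\ne i$. Lemma 2 gives joint plans $\sigma,\sigma'$ of horizon $L_0$ that differ only at $i$. It also gives a record of $j$ whose probabilities under these plans differ by at least $|\mathcal Y^j|^{-L_0-1}$, which exceeds $2/m$ for large $m$.

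Each trial of horizon $L_0$ draws $\sigma$ and then $\sigma'$ with probability at least some $p>0$ that does not depend on $m$. Indeed, any other flagged agent may draw the same plan twice. Except with probability $(1-p)^{m^2}$, this happens in some trial, and accurate frequencies then cause an alarm at $j$. A union bound over $j$ proves statement 1.

For statement 2, extend each agent's $m^2$ fair bits to an infinite fair sequence. Let $\iota$ be the agent with the lexicographically largest sequence. The first $m^2$ bits are distinct across agents except with probability $N^22^{-m^2}$. If they are distinct and all polls are correct, only $\iota$ is active in the last poll. A union bound, with a smaller $c$, completes the proof. ∎

Let $g_k$ be the vector whose $i$th block is $M_k^{-1}\sum_l(v^i_l-\mu^i_k)z^i_l$, and put $e_k=g_k-\nabla J(\theta_k)$.

*Lemma 4:* Under Assumptions 1–3, $\nabla J$ is Lipschitz on $\Theta$, and $\sum_k\mathbb E\|e_k\|^2<\infty$.

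*Proof:* Let $P_\theta$ be the state transition matrix, $d_\theta$ its stationary law, and $R_\theta$ the vector of mean team rewards. On a compact neighborhood of $\Theta$, the matrix $P_\theta$ dominates a fixed positive multiple of the transition matrix of uniform play. Doeblin's condition therefore holds uniformly, and

$$\|P_\theta^t-\mathbf 1d_\theta^\top\|\le C\rho^t$$

for some $\rho\in(0,1)$. The vector $d_\theta$ solves a nonsingular linear system with twice continuously differentiable coefficients. Hence $J=d_\theta^\top R_\theta$ has a Lipschitz gradient on $\Theta$.

For any partial derivative $\partial$,

$$\partial(P_\theta^tR_\theta)=\sum_{u<t}P_\theta^{t-1-u}(\partial P_\theta)P_\theta^uR_\theta+P_\theta^t\,\partial R_\theta.$$

Since $(\partial P_\theta)\mathbf 1=0$, we have $\|(\partial P_\theta)P_\theta^uR_\theta\|\le C\rho^u$. Replacing the leading power of $P_\theta$ in each term by $\mathbf 1d_\theta^\top$ shows that the derivative converges uniformly, with error at most $C(t+1)\rho^t$. Because $P_\theta^tR_\theta\to J(\theta)\mathbf 1$, it follows that

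$$\|\partial(P_\theta^tR_\theta)-\partial J(\theta)\mathbf 1\|\le C(t+1)\rho^t.\tag{6}$$

Consider an episode of iteration $k$, with $m_k\ge m_0$, and condition on the past at its start. Define the ideal increment $\xi$ by $\xi^i=(b^\iota-\mu^i_k)z^i$.

Given the $2n_k$ policy steps, the mean of $b^\iota$ is the average team reward over the last $n_k$ of them. The vector $z$ is a sum of $2n_k$ bounded martingale differences. Hence $\mathbb Ez=0$ and $\mathbb E\|\xi\|^2\le Cn_k$. If the episode starts in state $s$, the likelihood-ratio identity gives

$$\mathbb E\xi=\frac1{n_k}\sum_{t=n_k}^{2n_k-1}\nabla_\theta(P_\theta^tR_\theta)(s)\Big|_{\theta=\theta_k}.$$

By (6), this is within $Cn_k\rho^{n_k}$ of $\nabla J(\theta_k)$.

The actual increment differs from $\xi$ only when the vote fails, and then by at most $Cn_k$. The conditionally centered ideal increments of different episodes are orthogonal. Therefore

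$$\mathbb E\|e_k\|^2\le C\Big(\frac{n_k}{M_k}+n_k^2\rho^{2n_k}+n_k^2e^{-cm_k^2}\Big).$$

The first term equals $1/(km_k^2)$, and all three terms are summable. The finitely many iterations with $m_k<m_0$ have bounded errors. ∎

*Theorem 2:* Under Assumptions 1–3, Algorithm 1 satisfies $G(\theta_k)\to0$ almost surely, for all rewards and every initial distribution. If $K$ iterations have started by time $T\ge2$, then

$$\frac1K\sum_{k\le K}\mathbb E\|G(\theta_k)\|^2\le\frac{C\log^{13}T}{\sqrt T},\tag{7}$$

where $C$ depends on the environment and the policy parameterization. The fraction of time spent on votes tends to zero.

*Proof:* We use the mini-batch projected gradient argument of [15]. Let $\Lambda$ be a Lipschitz constant of $\nabla J$, and put $\Delta_k=\theta_{k+1}-\theta_k$. The projection gives $\langle g_k,\Delta_k\rangle\ge\|\Delta_k\|^2/\beta_k$. Once $\beta_k\Lambda\le1$,

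$$J(\theta_{k+1})-J(\theta_k)\ge\frac{\|\Delta_k\|^2}{4\beta_k}-\beta_k\|e_k\|^2.$$

The function $\beta\mapsto\|\Gamma(\theta+\beta v)-\theta\|/\beta$ is nonincreasing, and $\beta_k\le1$. Hence $\|G(\theta_k)\|\le\|\Delta_k\|/\beta_k+\|e_k\|$, and

$$\beta_k\|G(\theta_k)\|^2\le8\big(J(\theta_{k+1})-J(\theta_k)\big)+10\beta_k\|e_k\|^2.$$

Summing and using Lemma 4, we obtain

$$\mathbb E\sum_k\beta_k\|G(\theta_k)\|^2<\infty.\tag{8}$$

The left side of (7) is thus at most $Cm_K/K$. Since $K\le T+1$ and $T\le CK^2m_K^{24}$, this proves (7).

Almost surely, $e_k\to0$, so $\|\Delta_k\|\le C\beta_k$ for large $k$. The map $G$ is Lipschitz, and $\sum_k\beta_k=\infty$. Suppose that $\|G(\theta_k)\|\ge\varepsilon$ infinitely often. After each sufficiently late occurrence, the norm stays above $\varepsilon/2$ over iterations whose stepsizes sum to at least $c\varepsilon$. This contradicts the almost sure finiteness of the series in (8).

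Finally, the ratio of voting time to policy time in an episode is at most $4/m_k$. ∎

### C. Regret of Algorithm 2 and Necessity of the Condition

*Theorem 3:* Under Assumptions 1, 2, and 4, Algorithm 2 satisfies

$$\operatorname{Reg}(T)\le C\log^{15}T,\qquad T\ge2,$$

for all rewards and every initial distribution. The constant depends on the environment, the rewards, and $\Pi$. Almost surely, the joint policy used in step 3 is optimal in $\Pi$ in all but finitely many phases.

*Proof:* Let $\Delta$ be the smallest positive suboptimality gap in $\Pi$, or $1$ if there is none. The $m^2$ joint candidates of phase $m$ are independent and uniform on $\Pi$. One of them is optimal except with probability $(1-1/|\Pi|)^{m^2}$.

For a joint candidate $\pi$, each ideal vote $b^\iota$ has conditional mean within $C/m$ of $J(\pi)$, by (1). For large $m$, Lemma 5 shows that the mean of the ideal votes is within $\Delta/3$ of $J(\pi)$, except with probability $e^{-cm^2}$. By Lemma 3, all actual votes in the phase equal the ideal ones, except with probability $m^4e^{-cm^2}$.

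Consequently, all agents select the same optimal joint candidate, except with probability $Cm^4e^{-cm^2}$. The Borel–Cantelli lemma gives the last assertion.

Step 2 lasts at most $9m^{14}$ steps. When an optimal candidate is selected, step 3 contributes expected regret at most $C$ by (1), even if it is cut off at time $T$. Phase $m$ therefore contributes at most

$$9m^{14}+C+C\,2^mm^4e^{-cm^2}.$$

At most $1+\log_2T$ phases start before time $T$, and the bound follows. ∎

We can now state the characterization.

*Theorem 4:* For an environment satisfying Assumption 1, the following statements are equivalent.

1. There is no silent set.
2. For every class satisfying Assumption 4, some algorithm has $\operatorname{Reg}(T)\le o(T)$ for all rewards and initial distributions. This algorithm may know the environment and use identifiers and shared randomness.
3. For every such class, Algorithm 2 has polylogarithmic regret for all rewards and initial distributions.

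*Proof:* Theorem 3 shows that 1 implies 3, and 3 clearly implies 2. Suppose that $B$ is silent. We show that 2 fails.

Choose $i\in B$, $j\notin B$, and a nonconstant map $\chi:\mathcal A^i\to\{0,1\}$. Let $s_0\sim d$. For $b\in\{0,1\}$, give agent $j$ reward $1$ when $\chi(a^i_t)=b$ and reward $0$ otherwise. All other rewards are zero. We claim that the actions of $i$ have the same law for both values of $b$, under any algorithm.

Condition on all internal random numbers, and fix a horizon $T$. Every agent other than $j$ then follows a plan that does not depend on $b$. Agent $j$ need not follow a plan, because its rewards reveal information about the actions of $i$.

Fix a possible value $u$ of the records of $B$. This value determines the actions of $i$, and hence a reward sequence for $j$. Feeding that fixed sequence to the algorithm of $j$ produces a plan. Call the resulting joint plan $\sigma_{u,b}$. Along every state path compatible with $u$, the algorithm and $\sigma_{u,b}$ choose the same actions. Thus

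$$\mathbb P_b(\text{the records of }B\text{ equal }u)=\nu_B(\sigma_{u,b})(u).$$

The plans $\sigma_{u,0}$ and $\sigma_{u,1}$ differ only at $j$. Since $B$ is silent, the right side does not depend on $b$, which proves the claim.

Let $\Pi^i$ consist of two positive policies that choose $\chi(a^i)=1$ with probabilities $1/4$ and $3/4$. Give every other agent only the uniform policy. Assumption 4 follows from Assumption 1, and the optimal value is $3/(4N)$ for each $b$. By the claim, the two expected team rewards at any time sum to $1/N$. Therefore

$$\operatorname{Reg}_0(T)+\operatorname{Reg}_1(T)=\frac T{2N},$$

and the regret cannot be sublinear for both reward assignments. ∎

### D. Optimality of the Exponent

An influence of size $\gamma$ can be detected from about $\gamma^{-2}$ joint observations. One might therefore expect a cost of order $\gamma^{-2}$ at every depth. The next theorem rules this out, even for algorithms that know the environment and use feedback.

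*Theorem 5:* For every $h\ge1$ and $\gamma\in(0,1)$, there is a $(1,\gamma,h)$-connected environment with $N=2^h$ agents, $\tau=1$, and action and observation sets that do not depend on $\gamma$. It has two reward assignments, indexed by $b\in\{-1,1\}$, under which the unique optimal action of one designated agent is $b$. For uniformly random $b$ and any algorithm, that agent's action at time $T$ is wrong with probability at least $1/4$ whenever

$$T\le2^{-h-2}\gamma^{-2h}.$$

This holds even if another specified agent is told $b$ in advance. In particular, the exponent $2h$ in (5) cannot be reduced.

*Proof:* Place $2^h-1$ agents on a complete binary tree, with leaves at height $1$ and the root at height $h$. Call the remaining agent $0$. All actions are signs. Each agent drives a channel, and the channel variables are independent across agents and times.

- If $v$ is a leaf or agent $0$, everyone observes $a^v_t\xi^v_t$, where $\xi^v_t$ is a sign with mean $\gamma$. We call these public symbols the *board*.
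- If $v$ is internal, its left child observes $a^v_tX^v_t$ and its right child observes $Y^v_t$. Here $X^v_t$ and $Y^v_t$ are uniform signs with $\mathbb EX^v_tY^v_t=\gamma$.

The state is the vector of the latest channel outputs, so Assumption 1 holds with $\tau=1$. The leaves and agent $0$ have influence at least $\gamma$ on every agent. An internal agent has influence at least $\gamma$ on the pair formed by its children. By induction, $U_k(j)$ contains agent $0$ and all agents of height at most $k$. The environment is thus $(1,\gamma,h)$-connected.

The root receives reward $1$ when $a^0_t=b$, and all other rewards are zero. Tell $b$ to the root, and condition on the initial state and all internal random numbers. The action of agent $0$ is then a function of the past board. The rewards and the action of the root are functions of $b$ and the past board.

Let $W$ be the board observed up to time $T$. To *switch off* $v$ means to set $\gamma=0$ in its channel. The outputs of that channel are then independent uniform signs, whatever $v$ does.

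For a tree agent $v$, fix $b$ and the channel variables of all agents outside the subtree rooted at $v$. The actions of $v$ and of all agents outside this subtree become functions of the past board. Let $D_v$ be the maximum, over these fixed values, of

$$D\big(\text{law of }W\ \big\|\ \text{law of }W\text{ with }v\text{ switched off}\big).$$

If $v$ is a leaf, each step contributes at most the relative entropy of a sign with mean $\gamma$ from a uniform sign. This is at most $\gamma^2$, so

$$D_v\le\gamma^2T.\tag{9}$$

Now let $v$ have children $l$ and $r$, and write $X=(X^v_t)_{t<T}$ and $Y=(Y^v_t)_{t<T}$. The board is the transcript of a two-party protocol. One party holds $X$ and simulates the subtree of $l$. The other holds $Y$ and simulates the subtree of $r$. The channel variables in each subtree are that party's private randomness. Both parties can compute $a^v_t$ and the remaining board symbols from the past board.

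Switching off $v$ makes $X$ and $Y$ independent. By Lemma 6 of Appendix B, the divergence defining $D_v$ is therefore at most $\gamma^2I(W;X,Y)$.

For boards $w$ consistent with the fixed values, the chain rule gives

$$\mathbb P(W=w\mid X,Y)=f(w|X)\,g(w|Y),$$

where $f$ and $g$ are the products of the conditional probabilities of each party's successive symbols. Switching off $l$ replaces $f$ by a factor $f_0(w)$ that does not depend on $X$. Switching off $r$ likewise replaces $g$ by $g_0(w)$. The product $f_0g_0$ is the law of the board when both are off. Hence

$$I(W;X,Y)\le\mathbb E\log\frac{fg}{f_0g_0}
=\mathbb E\,D(fg\|f_0g)+\mathbb E\,D(fg\|fg_0)\le D_l+D_r.$$

The last inequality uses convexity of relative entropy to average over the channel variables of the sibling subtree. Thus $D_v\le\gamma^2(D_l+D_r)$. Together with (9), this gives

$$D_{\mathrm{root}}\le2^{h-1}\gamma^{2h}T.$$

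When the root is switched off, the law of $W$ does not depend on $b$. Pinsker's inequality and the triangle inequality now bound the total variation between the laws of $W$ for $b=1$ and $b=-1$ by

$$\big(2^h\gamma^{2h}T\big)^{1/2}\le\tfrac12.$$

The action $a^0_T$ is a function of $W$, so its error probability is at least $1/4$. Averaging over the conditioned variables completes the proof. ∎

*Remark 3:* For fixed $h$, this learning problem can be solved in $\tilde O(\gamma^{-2h})$ steps. Agent $0$ plays $1$ once, and the root reads $b$ from its reward and broadcasts it by Theorem 1.

## VI. Case Study

### A. Public State and an Arbitrary Fixed Directed Graph

Consider the model of [1] with a public physical state whose chain is irreducible and aperiodic under uniform play. Hide the joint action, and let each edge of an arbitrary fixed directed graph $\mathcal G$ carry one bit per step. Call an agent *effective* if the physical transition kernel depends on its action.

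*Corollary 2:* In this model, Assumption 2 holds if and only if $\mathcal G$ is strongly connected or every sink component of $\mathcal G$ contains an effective agent.

*Proof:* Let $B$ be a nonempty proper subset. An edge entering $B$ gives an outsider positive influence at horizon one. An effective outsider also has positive influence, since every physical state has positive stationary probability. If neither exists, the physical state and the messages received in $B$ evolve without reference to the outsiders.

Thus $B$ is silent exactly when its complement has no outgoing edge and no effective agent. Such a complement contains a sink component. Conversely, if $\mathcal G$ is not strongly connected, any sink component without an effective agent is such a complement. ∎

The numerical example of [1] has 20 agents and a randomly drawn positive kernel. With probability one, every agent is effective and every policy is unichain. Its graph can therefore be deleted and its actions hidden. Taking $\Pi^i$ to be all maps from states to actions, Theorem 3 gives polylogarithmic regret against the centralized optimum, although with a very large constant.

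### B. Generic Partially Observed Environments

Fix nonconstant observation maps. Assumptions 1 and 2 then hold for Lebesgue-almost every kernel $P$.

To see this, take $i\ne j$, joint actions $a,a'$ that differ only at $i$, and an observation $u$ in the range of $y^j$. On positive kernels,

$$\sum_sd(s)\sum_{s':\,y^j(s')=u}\big(P(s'|s,a)-P(s'|s,a')\big)$$

is a rational function of $P$. Kernels that do not depend on $s$ show that it is not identically zero. It is therefore nonzero almost everywhere, which gives $\operatorname{Inf}_1(i,\{j\})>0$.

### C. Repeated Games

For a finite game with deterministic payoffs, let the state be the previous joint action, and let each agent observe its own previous payoff. The interdependence condition of [10] requires that, at every action profile, every nonempty proper coalition can change some outsider's payoff.

Assumption 2 already holds if each such coalition can do so at one profile. Under this weaker condition, Algorithm 2 with constant-action policies has polylogarithmic regret against the welfare-maximizing profile.

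## VII. Conclusion

For synchronized agents in a finite ergodic environment, the absence of silent sets is exactly the condition under which cooperation can be learned for all private rewards. A connected communication graph is one way to meet it, and the dynamics of the environment are another. The worst-case cost of conveying a bit at strength $\gamma$ and depth $h$ is $\gamma^{-2h}$, up to logarithmic factors and constants independent of $\gamma$.

The depth can always be taken to be at most $\lceil N/2\rceil$, whereas Theorem 5 realizes depth $\log_2N$. The worst-case exponent as a function of $N$ remains open. So does a practical algorithm without identifiers.

## Appendix A: Martingale Concentration

*Lemma 5 (Azuma–Hoeffding):* Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. For $\varepsilon>0$,

$$\mathbb P\Big(\frac1n\sum_{t=1}^n\big(Z_t-\mathbb E[Z_t|\mathcal F_{t-1}]\big)\ge\varepsilon\Big)\le e^{-2n\varepsilon^2}.$$

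The same bound holds for the lower tail.

## Appendix B: Interactive Data Processing

*Lemma 6 (Hadar et al. [12]):* Let $X$ and $Y$ be finite sequences whose coordinate pairs are independent pairs of uniform signs with correlation $\gamma$. One party holds $X$, another holds $Y$, and they have independent private randomness. They exchange finitely many finite-valued messages. Each message depends on the sender's input, its randomness, and the earlier messages.

Let $P_W$ be the law of the transcript $W$. Let $\bar P_W$ be its law when the same protocol is run with $X$ and $Y$ independent and uniform. Then

$$D(P_W\|\bar P_W)\le I(X;Y)-I(X;Y|W)\le\gamma^2I(W;X,Y),$$

where the mutual informations are computed under the correlated law.
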